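# The Critical Width of Neuron Misalignment in Fisher-Weighted Federated Merging with Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron alignment is used in federated learning on the premise that local training moves similar neurons to different positions. We determine when this can happen for clients that run $E$ SGD steps of size $\eta$ from a common model, on permutation-invariant, $L_f$-smooth per-example losses. Let $\tau=\eta EL_f$.

When clients share a permutation-invariant Fisher metric with condition number at most $\kappa$, we find the exact critical width of a network with one hidden layer. Up to this width, the identity alignment is always optimal. At every larger width, there is a two-client instance in which every neuron is rematched. As $\eta\to0$, the critical width has order $\tau^{-2}$ for Euclidean matching, but only $\tau^{-1}$ for each fixed $\kappa>1$. For client-specific empirical Fishers with bounded gradients and tempering exponent $\rho$, the order remains $\tau^{-1}$ if $\rho\ge1/2$. If $\rho<1/2$, two neurons can be swapped at arbitrarily small step sizes.

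These thresholds show how far the stationarity bound of FedFiOT can be improved for one exact gradient step per round. Below them, its dependence on $\kappa$ disappears. For $\kappa\ge200$ and widths of order $1/\tau$, FedFiOT can remain at a non-stationary point forever. Its width-independent residual is optimal up to an absolute constant when, in addition, $40/\kappa\le\tau\le1/4$ and the aggregation weights are within 50% of uniform.

## 1 Introduction

Relabeling the hidden neurons of a network does not change its function. Many federated learning (FL) methods therefore match neurons across clients before averaging them. FedFiOT (Nguyen et al., 2026) weights both steps by diagonal Fisher information and comes with a multi-round stationarity guarantee. With one exact gradient step per round and $\tau=\eta L_f\le1/4$, their Theorem 2 reads

$$
\frac1{T+1}\sum_{t=0}^{T}\|\nabla\mathcal L(W^{(t)})\|^2\le\frac{4\Delta}{\eta T}+\bigl[6(1+\kappa)\tau+12\kappa\beta^2\bigr]\zeta^2. \tag{1}
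$$

Here $\Delta$ is the initial loss gap, $\zeta^2$ bounds client heterogeneity, $\kappa$ bounds the range of the damped Fisher entries, and $\beta$ measures nonuniform aggregation.

The factor $\kappa$ pays for the possibility that the server permutes neurons. However, the analysis assumes a common starting point, smooth losses, and short local training. It is not clear that anything can become misaligned under these conditions. If nothing can, the alignment step is idle and the factor is unnecessary.

We show that the answer is governed by the width. Our contributions are as follows.

- For a shared Fisher metric, we find the exact critical width $M^\star$ of a network with one hidden layer, for every $E$, $\kappa$ and $\eta L_f<1$. The guarantee below $M^\star$ extends to every depth, with the width replaced by a cycle length (Section 4.1).

- For the tempered empirical Fisher used by FedFiOT, with bounded gradients and fixed $\kappa>1$, the critical width has order $1/\tau$ when $\rho\ge1/2$. When $\rho<1/2$, even width two is unsafe (Section 4.2).

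- For one exact gradient step per round, we replace the residual in (1) by $\beta^2\zeta^2$ below these thresholds. We also construct wider instances that attain each residual term of (1) up to a constant, for $\kappa\ge200$, $\beta\le1/2$ and $\tau\ge40/\kappa$ (Section 4.3).

## 2 Related Works

### 2.1 Neuron Alignment from a Shared Initialization

Weight matching underlies many merging methods (Singh and Jaggi, 2020; Akash et al., 2022; Ainsworth et al., 2023). Evidence on identically initialized networks is mixed. Kwok et al. (2025) find that weight matching returns the identity for their transformers, whereas FedFiOT permutes about 84% of the neurons in its first round. Other work stabilizes neuron positions by breaking the symmetry of the architecture (Li et al., 2022; Bürgin et al., 2026).

The closest theoretical result is due to Yang et al. (2025). They combine equivariance with smoothness to show that a gradient step changes the distance between two neurons by a factor in $[1-\eta L_f,1+\eta L_f]$. We start from the same idea. Their bound concerns pairs of neurons, while optimality of a matching depends on cycles of all lengths. We know of no earlier sharp threshold for that question.

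### 2.2 Rotations Generated by Gradient Maps

Products of positive definite matrices can be rotations. This goes back to Ballantine, and Abdelgalil and Georgiou (2025) interpret it through optimal transport. A planar rotation is $m$-cyclically monotone exactly when its angle is at most $\pi/m$ in absolute value (Asplund, 1970). Our examples combine these two mechanisms.

The extremal trajectory is a discrete, open-path relative of the shortest loop with a given geometric phase (Montgomery, 1990; Hörnedal and Sönnerborn, 2023). The matching bound adds angles along a product, as in Gustafson (1968), but must handle nonlinear losses that couple all neurons.

### 2.3 Error Floors in Federated Learning

Wang et al. (2020) prove upper and lower bounds on the error floor caused by nonuniform client weights. Our Corollary 1 uses the same standard bias argument. The floor in Theorem 4 has a different cause, since it persists with uniform weights.

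## 3 Problem Setup

### 3.1 Federated Model Merging

Let $\mathcal P$ be the group of coordinate permutations of $\mathbb R^d$ induced by relabeling hidden neurons. Let $M\ge2$ be the length of the longest cycle of any $\Pi\in\mathcal P$. For one hidden layer of width $m$, we have $M=m$. At any depth, hidden widths at most $m$ give $M\le m(m-1)$, because a weight joining neuron cycles of lengths $a$ and $b$ lies on a cycle of length $\operatorname{lcm}(a,b)$.

Each of $K$ clients starts from the broadcast model $W$, takes $E$ mini-batch gradient steps of size $\eta$, and uploads the result $W_k$.

**Assumption 1 (Smooth Invariant Losses).** Every per-example loss is $L_f$-smooth and invariant under $\mathcal P$. Moreover, $h:=\eta L_f\in(0,1)$. We write $\tau=Eh$.

Client $k$ also supplies a diagonal damped Fisher matrix $F_k$, with $\lambda I\preceq F_k\preceq\kappa\lambda I$. The merging objective is

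$$
\mathcal J(\Pi_{1:K})=\min_X\sum_{k=1}^K\|X-\Pi_kW_k\|^2_{\Pi_kF_k\Pi_k^\top}.
$$

FedFiOT processes the layers in order. Starting from the broadcast layer or a client's layer as reference, it alternates exact assignment with Fisher-weighted averaging. Neither update increases the layer objective. Finally, it returns the unaligned merge unless its alignment strictly reduces $\mathcal J$. This is the tie rule stated in Section 3.3 of Nguyen et al.

We call the uploads *misaligned* if some alignment has $\mathcal J(\Pi_{1:K})<\mathcal J(I,\dots,I)$. If they are not misaligned, FedFiOT returns the unaligned merge. Two uploads are *fully rematched* if they are misaligned and FedFiOT, with client 1 as reference, pairs no two neurons that have the same index.

The Fisher metric is *shared* if all $F_k$ equal one matrix $F$ that commutes with $\mathcal P$. The unaligned merge is then FedAvg. The case $\kappa=1$ is Euclidean matching.

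As in the analysis of Nguyen et al., an instance is specified by smooth invariant losses on the parameter space. We do not require them to come from a particular activation function.

### 3.2 The Critical Width

Put $h_0=(\kappa-1)/(\kappa+1)$. If $2E\arcsin h+\arcsin h_0>\pi/2$, set $M^\star=1$.

Otherwise, let $\alpha\in(0,\pi/(4E)]$ be the unique solution of $h_0\sin\alpha=h\cos(2E\alpha)$. Put $\alpha_0=\pi/2-2E\alpha$ and $p=h/\sin\alpha$. Then $h=p\sin\alpha$ and $h_0=p\sin\alpha_0$, which forces $p\le1$. Define

$$
s=\sqrt{1-p^2},\qquad \nu=\arctan(s\tan\alpha),\qquad \nu_0=\arctan(s\tan\alpha_0),
$$

$$
\Theta=\frac\pi2-2E\nu-\nu_0\in\Bigl(0,\frac\pi2\Bigr],\qquad M^\star=\frac{\pi}{\Theta}. \tag{2}
$$

These definitions give

$$
\cos\alpha+\mathrm is\sin\alpha=\sqrt{1-h^2}\,e^{\mathrm i\nu},\qquad
\cos\alpha_0+\mathrm is\sin\alpha_0=\sqrt{1-h_0^2}\,e^{\mathrm i\nu_0}. \tag{3}
$$

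## 4 Theoretical Analysis

We first treat a shared metric, then empirical Fishers, and finally training over many rounds. All proofs are in Appendix A.

### 4.1 Exact Threshold for a Shared Fisher Metric

Fix $\Pi\in\mathcal P$ and let $U=\operatorname{range}(I-\Pi)$. On $U$, define $C=(I+\Pi)(I-\Pi)^{-1}$. An eigenvalue $e^{\mathrm i\phi}\neq1$ of $\Pi$ gives the eigenvalue $\mathrm i\cot(\phi/2)$ of $C$. Hence $C$ is skew-symmetric and $\|C\|\le\cot(\pi/M)$.

**Lemma 1 (Effect of One Local Step).** *Under Assumption 1, let $X'$ result from one gradient step at $X$. Put $\delta=(I-\Pi)X$ and $\delta'=(I-\Pi)X'$. Then $\|\delta'-\delta\|\le h\|\delta\|$ and*

$$
\langle\delta,\delta'\rangle-h\,|\langle C\delta,\delta'\rangle|\ \ge\ \sqrt{1-h^2}\,\|\delta\|\,\|\delta'\|.
$$

The term containing $C$ strongly limits how far one step can move neurons around a long cycle. It leads to the following guarantee.

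**Theorem 1 (No Misalignment up to the Critical Width).** *Under Assumption 1 with a shared Fisher metric, suppose $M\le M^\star$. For every number of clients, initialization and sequence of mini-batches, the uploads are not misaligned. In particular, FedFiOT coincides with FedAvg.*

Only the mini-batch losses need to be smooth here. For exact gradients, this is the smoothness assumption of Nguyen et al.

**Theorem 2 (Full Rematching beyond the Critical Width).** *Let $E\ge1$, $h\in(0,1)$, $\kappa\ge1$, and let $m>M^\star$ be an integer. Consider one hidden layer with width $m$ and four inputs. There is a two-client instance satisfying Assumption 1, with a shared Fisher metric, and a sequence of mini-batches for which the uploads are fully rematched.*

The construction places the neurons on a regular polygon. No single step turns the polygon, but the $2E$ steps and the metric together produce a relative turn of $\Theta$. A cyclic shift beats the identity once this turn exceeds half the angle between neighbors.

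**Euclidean matching.** For $\kappa=1$ we have $\alpha=\pi/(4E)$. If $E=1$, then (2) becomes $\sin\Theta=h^2/(1-h^2)$. As $E\to\infty$, the largest safe training time tends to

$$
\tau=\frac{\pi\sqrt{m-1}}{2m}.
$$

**Small steps.** Fix $E$ and $\kappa$, and let $\eta\to0$. For $\kappa=1$, expanding (2) at $s=1$ gives $\Theta\sim Eh^2\cot\alpha$. For $\kappa>1$, we have $\alpha\sim h/h_0$, $s\to\sqrt{1-h_0^2}$ and $\Theta\sim2E\alpha(1/s-s)$. Therefore

$$
M^\star\sim\frac{\pi E\tan(\pi/(4E))}{\tau^2}\quad(\kappa=1),\qquad
M^\star\sim\frac{\pi\sqrt\kappa}{(\kappa-1)\,\tau}\quad(\kappa>1). \tag{4}
$$

Allowing any fixed anisotropy thus lowers the critical width to the order of its square root.

**Numerical example.** Take $E=1$ and $\tau=1/4$, the largest step allowed in (1). Euclidean misalignment is impossible up to width 47 and possible at width 48. If $\kappa>15$, two neurons suffice.

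### 4.2 Tempered Empirical Fisher Information

FedFiOT computes its Fisher entries from the per-example losses $\ell_{k,n}$:

$$
[F_k]_{cc}=\lambda+\Bigl(\frac1{N_k}\sum_{n=1}^{N_k}\bigl(\partial_c\ell_{k,n}(W_k)\bigr)^2\Bigr)^{\rho},\qquad \rho\in(0,1]. \tag{5}
$$

These entries vary across both clients and neurons.

**Assumption 2 (Bounded Per-Example Gradients).** The Fisher matrices are given by (5), all partial derivatives satisfy $|\partial_c\ell_{k,n}|\le B$, and $\kappa=1+B^{2\rho}/\lambda>1$.

**Theorem 3 (Thresholds for the Empirical Fisher).** *Among instances satisfying Assumptions 1 and 2, the following hold.*

*(a) If $\rho\ge1/2$ and $M\le1/(100\kappa^2\tau)$, the uploads are never misaligned.*

*(b) For every $\rho$ and every $m>M^\star$, some two-client run with one hidden layer of width $m$ is fully rematched.*

*(c) If $\rho<1/2$, then for every $E$, $h$ and $\kappa$, some two-client run with one hidden layer of width two is fully rematched.*

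By (4), parts (a) and (b) agree in their dependence on $\tau$. They leave a polynomial gap in $\kappa$. The transition at $\rho=1/2$ occurs because the tempered Fisher stops being Lipschitz in the gradients. The range $0.2\le\rho\le0.7$ searched by Nguyen et al. contains this transition.

### 4.3 Stationarity of Federated Training

Let $E=1$ with exact gradients, and let $\mathcal L=K^{-1}\sum_k\mathcal L_k$. As in (1), assume that $\Delta=\mathcal L(W^{(0)})-\inf\mathcal L$ is finite and that $K^{-1}\sum_k\|\nabla\mathcal L_k-\nabla\mathcal L\|^2\le\zeta^2$ everywhere. Assume also that the aggregation weight $\omega_{k,c}$ of client $k$ at coordinate $c$ always satisfies $|K\omega_{k,c}-1|\le\beta$.

**Corollary 1 (Stationarity below the Threshold).** *In this setting, under the hypotheses of Theorem 1 or Theorem 3(a),*

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(W^{(t)})\|^2\le\frac{2\Delta}{\eta T}+\beta^2\zeta^2 .
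$$

This improvement fails for wider layers.

**Theorem 4 (Stalling above the Threshold).** *Let $\kappa\ge200$, $0<\tau\le1/4$, $0\le\beta\le1/2$, $\rho\in(0,1]$, and*

$$
m\ge\max\Bigl\{\frac{16}{\sqrt\tau},\ \frac{10\beta+100/\sqrt\kappa}{\tau}\Bigr\}.
$$

*There are a damping $\lambda$ and a two-client instance in this setting, with one hidden layer of width $m$ and $\zeta>0$, with the following properties. Assumption 1 holds, and the client losses and their gradients are bounded. The uploaded Fisher matrices are given by (5) and lie between $\lambda I$ and $\kappa\lambda I$. For either choice of reference and any positive number of inner iterations, FedFiOT satisfies*

$$
\|\nabla\mathcal L(W^{(t)})\|^2\ \ge\ 10^{-4}\,\kappa\Bigl(\beta^2+\frac{4\pi^2}{m^2}\Bigr)\zeta^2\qquad\text{for every }t.
$$

*For $\beta=0$, the Fisher metric is shared.*

The instance meets the assumptions behind (1) and attains its term $\kappa\beta^2\zeta^2$. If $\kappa\tau\ge40$, we may instead take $\beta=0$ and $m=\lceil16/\sqrt\tau\rceil$. Then $4\pi^2/m^2\ge\tau/7$, which attains the term $\kappa\tau\zeta^2$. In this range, no width-independent analysis can improve the residual in (1) by more than an absolute constant.

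For $\beta=0$, the unaligned merge is exact gradient descent, so alignment alone causes the failure. By (4), it occurs at a width below $32M^\star$ once $\tau$ is small enough. For fixed $\kappa\ge200$ and small steps, $M^\star$ therefore also locates, up to a constant factor, the width at which convergence can fail.

## 5 Conclusion

For smooth losses and a shared Fisher metric, neuron misalignment has an exact worst-case threshold. Fisher weighting changes its order, and tempering below $\rho=1/2$ removes it. With one exact step per round, the condition number in FedFiOT's guarantee is unnecessary for narrow networks and, in the stated range, unavoidable for wide ones.

Our examples use specially chosen initializations and losses. The results do not cover momentum or nonsmooth activations. We leave open the threshold under random initialization, the sharp power of $\kappa$ in Theorem 3, and the tightness of the term $\kappa\tau\zeta^2$ when $\kappa\tau$ is small.

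# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Every $L_f$-smooth function $\ell$ satisfies (Taylor et al., 2017)

$$
\Bigl|\ell(X)-\ell(Y)-\tfrac12\langle\nabla\ell(X)+\nabla\ell(Y),X-Y\rangle\Bigr|\le\frac{L_f}4\|X-Y\|^2-\frac{\|\nabla\ell(X)-\nabla\ell(Y)\|^2}{4L_f}.
$$

Take $Y=\Pi X$ and $g=\nabla\ell(X)$. Invariance gives $\ell(Y)=\ell(X)$ and $\nabla\ell(Y)=\Pi g$. We also have $\eta(I-\Pi)g=\delta-\delta'$. Since $\delta\in U$ and $C$ is skew-symmetric,

$$
\eta\langle(I+\Pi)g,\delta\rangle=\langle C(\delta-\delta'),\delta\rangle=\langle C\delta,\delta'\rangle .
$$

Multiplying the smoothness inequality by $4L_f\eta^2$ yields

$$
2h|\langle C\delta,\delta'\rangle|+\|\delta-\delta'\|^2\le h^2\|\delta\|^2 .
$$

This proves the first claim. Expanding the square gives

$$
2\langle\delta,\delta'\rangle-2h|\langle C\delta,\delta'\rangle|\ge(1-h^2)\|\delta\|^2+\|\delta'\|^2\ge2\sqrt{1-h^2}\,\|\delta\|\|\delta'\|.\qquad\square
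$$

### A.2 Proof of Theorem 1

**Reduction to two clients.** For a shared metric,

$$
\mathcal J(\Pi_{1:K})=\frac1K\sum_{k<l}\|W_k-\Pi_k^\top\Pi_lW_l\|_F^2 .
$$

It suffices to show that $\|W_1-\Pi W_2\|_F\ge\|W_1-W_2\|_F$ for every $\Pi$.

Put $\delta_k=(I-\Pi)W_k$. The matrix $F$ preserves $U$, and the projection of $W_1$ onto $U$ is $\frac12(I+C)\delta_1$. Hence

$$
\|W_1-\Pi W_2\|_F^2-\|W_1-W_2\|_F^2=2\langle W_1,F\delta_2\rangle=\langle(I+C)\delta_1,F\delta_2\rangle. \tag{6}
$$

If $(I-\Pi)W=0$, Lemma 1 gives $\delta_1=\delta_2=0$, and we are done.

Otherwise, list the local iterates backward from $W_1$ to $W$, and then forward to $W_2$. Their images under $I-\Pi$ are nonzero because $h<1$. Normalize these images to unit vectors $z_0,\dots,z_{2E}$, and set $z_{2E+1}=Fz_{2E}/\|Fz_{2E}\|$. The second inequality of Lemma 1 is symmetric in $\delta$ and $\delta'$, so

$$
\langle z_n,z_{n+1}\rangle-h|\langle Cz_n,z_{n+1}\rangle|\ge\sqrt{1-h^2}\qquad(0\le n<2E). \tag{7}
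$$

For the last pair, $FC$ is skew-symmetric, so $\langle Cz_{2E},z_{2E+1}\rangle=0$. Moreover, $(F-\lambda I)(\kappa\lambda I-F)\succeq0$. For a unit vector $z$, this gives

$$
(1+\kappa)\lambda\langle z,Fz\rangle\ge\|Fz\|^2+\kappa\lambda^2\ge2\sqrt\kappa\,\lambda\|Fz\|.
$$

Thus

$$
\langle z_{2E},z_{2E+1}\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}=\sqrt{1-h_0^2}. \tag{8}
$$

**A scalar inequality.** We claim that

$$
\tan\nu\le h\cot\Theta. \tag{9}
$$

Since $\alpha\le\pi/4$, we have $\tan\nu=sh/(p\cos\alpha)\le\sqrt2\,hs/p$. Concavity of $\arctan$ gives $\nu\ge s\alpha$ and $\nu_0\ge s\alpha_0$, so $\cot\Theta\ge\tan(\pi s/2)$. The product formula for the cosine gives $\cos(\pi s/2)\le1-s^2=p^2$. Therefore

$$
\cot^2\Theta\ge\frac{1-p^4}{p^4}=\frac{s^2(1+p^2)}{p^4}\ge\frac{2s^2}{p^2},
$$

which proves (9).

**Adding angles.** The hypothesis $M\le\pi/\Theta$ gives $\|C\|\le\cot\Theta$. Write $C=(\cot\Theta)Z$, with $Z$ skew-symmetric and $\|Z\|\le1$. On $U\oplus U$, form the Halmos dilation

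$$
\Omega=\begin{pmatrix}Z&-(I+Z^2)^{1/2}\\(I+Z^2)^{1/2}&-Z\end{pmatrix}.
$$

It satisfies $\Omega^\top=-\Omega$ and $\Omega^2=-I$. Hence the maps $R_\phi=(\cos\phi)I+(\sin\phi)\Omega$ are orthogonal, and $R_\phi R_{\phi'}=R_{\phi+\phi'}$. Identify $U$ with the first summand. For $a,b\in U$,

$$
\langle R_\phi a,b\rangle=\cos\phi\,\langle a,b\rangle+\sin\phi\,\langle Za,b\rangle .
$$

By (9), (7) and (3),

$$
\langle R_\nu z_n,z_{n+1}\rangle\ge\cos\nu\,\sqrt{1-h^2}=\cos\alpha\qquad(0\le n<2E).
$$

Likewise, (8) and (3) give $\langle R_{\nu_0}z_{2E},z_{2E+1}\rangle\ge\cos\alpha_0$.

The maps $R_\phi$ preserve angles, and $2E\nu+\nu_0=\pi/2-\Theta$. The triangle inequality on the sphere therefore gives

$$
\angle\bigl(R_{\pi/2-\Theta}\,z_0,\ z_{2E+1}\bigr)\le2E\alpha+\alpha_0=\frac\pi2 .
$$

Consequently,

$$
0\le\langle R_{\pi/2-\Theta}\,z_0,z_{2E+1}\rangle=\sin\Theta\,\langle(I+C)z_0,z_{2E+1}\rangle .
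$$

Since $\sin\Theta>0$, the quantity (6) is nonnegative. $\square$

### A.3 Polygon Layers

In all our examples, the output weights are zero and do not enter the losses. The hidden-layer objective is then the full objective.

We identify incoming weights in $\mathbb R^{2q}$ with vectors in $\mathbb C^q$, and write $(a,b)=\sum_r a_r\overline{b_r}$. A Fisher entry of a complex coordinate applies to both its real and imaginary parts. With $\theta=2\pi/m$, the *polygon generated by* $u\in\mathbb C^q$ is the layer with neurons $w_j=e^{\mathrm ij\theta}u$, $j\in\mathbb Z_m$. We use two elementary facts.

**(P1)** If $u\ne0$ and $(v,u)$ is real, there is a Hermitian $H$ with $Hu=v$ and $\|H\|=\|v\|/\|u\|$. Indeed, two unit vectors with a real Hermitian product are equal or are exchanged by a Householder reflection.

**(P2)** View a Hermitian $H$ as a real symmetric matrix with orthonormal eigenpairs $(\mu_r,e_r)$. Given a radius $R$, let $\varphi$ be even, with $\varphi'(x)=\max\{0,\min\{x,2R-x\}\}$ for $x\ge0$. Define

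$$
Q_H(W)=\sum_j\sum_r\mu_r\,\varphi(\langle e_r,w_j\rangle).
$$

This loss is bounded, invariant and $\|H\|$-smooth, and $\|\nabla Q_H\|^2\le2qm\|H\|^2R^2$. Its gradient at neuron $j$ is $Hw_j$ whenever $\|w_j\|\le R$. For $\|u\|\le R$, a gradient step therefore maps the polygon generated by $u$ to the polygon generated by $(I-\eta H)u$.

### A.4 Proof of Theorem 2

**A chain of unit vectors.** We construct $z_0,\dots,z_{2E+1}\in\mathbb C^2$, possibly after decreasing $h$, such that

$$
(z_{n+1},z_n)=\sqrt{1-h^2}\quad(n<2E),\qquad (z_{2E+1},z_{2E})=\sqrt{1-h_0^2},
$$

and $(z_{2E+1},z_0)$ is nonzero with argument in $(\pi/m,\pi]$. Decreasing $h$ is harmless, since it only lowers the smoothness constants of the losses below.

Suppose first that (2) applies with $s>0$. Let

$$
\gamma(r)=\Bigl(\sqrt{\tfrac{1+s}2}\,e^{\mathrm ir},\ \sqrt{\tfrac{1-s}2}\,e^{-\mathrm ir}\Bigr),
$$

so that $(\gamma(r'),\gamma(r))=\cos(r'-r)+\mathrm is\sin(r'-r)$. Set

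$$
z_n=e^{-\mathrm in\nu}\gamma(n\alpha)\quad(n\le2E),\qquad z_{2E+1}=e^{-\mathrm i(2E\nu+\nu_0)}\gamma(\pi/2).
$$

Equation (3) gives the required consecutive products. Also $(z_{2E+1},z_0)=se^{\mathrm i\Theta}$, and $\Theta>\pi/m$ by hypothesis.

If $s=0$, decrease $h$ slightly. Then $s>0$, and $\Theta>\pi/m$ still holds by continuity.

If $M^\star=1$, decrease $h$ if necessary so that $2E\arcsin h+\arcsin h_0\in(\pi/2,\pi)$. Take real planar unit vectors that advance by these angles. Then $(z_{2E+1},z_0)<0$.

**The metric.** Let $F=\lambda\operatorname{diag}(\kappa,1)$ on every neuron. The unit vectors $(1,\sqrt\kappa)/\sqrt{1+\kappa}$ and $(\sqrt\kappa,1)/\sqrt{1+\kappa}$ have product $\sqrt{1-h_0^2}$. After applying a unitary map to the chain, we may take them to be $z_{2E}$ and $z_{2E+1}$. Then $Fz_{2E}$ is a positive multiple of $z_{2E+1}$.

**The losses.** Broadcast the polygon generated by $z_E$. For adjacent indices $n,n'\le2E$, the vector $z_n-\sqrt{1-h^2}\,z_{n'}$ has norm $h$ and a real product with $z_n$. By (P1), some Hermitian $H$ with $\|H\|\le L_f$ satisfies

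$$
(I-\eta H)z_n=\sqrt{1-h^2}\,z_{n'} .
$$

Use the corresponding losses $Q_H$, with $R=1$, as successive mini-batches. Client 1 walks down the chain and client 2 walks up. Their uploads are generated by positive multiples $u_1$ of $z_0$ and $u_2$ of $z_{2E}$.

**The matching.** Pairing neuron $j$ of client 1 with neuron $j'$ of client 2 costs

$$
\|u_1\|_F^2+\|u_2\|_F^2-2\operatorname{Re}\bigl[e^{\mathrm i(j'-j)\theta}(Fu_2,u_1)\bigr].
$$

The argument of $(Fu_2,u_1)$ lies in $(\theta/2,\pi]$, so $j'=j-1$ is strictly cheaper than $j'=j$. Some cyclic shift attains the minimum in every row. Hence every optimal matching uses only row minima and has no fixed point.

The cost of a matching equals $2\mathcal J$. Client 1 has distinct neurons, so it is aligned to itself by the identity. FedFiOT therefore reaches a global minimizer in its first iteration. Later iterations do not increase the objective, and the final comparison keeps the alignment. $\square$

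### A.5 Proof of Theorem 3

**Part (a).** Since $M\ge2$, we have $\kappa^2\tau\le1/200$. Let $f_k$ be the diagonal of $F_k/\lambda$, so $1\le f_k\le\kappa$. Products and quotients of vectors are coordinatewise. For a vector $x$, let $[x]$ be the least $b$ such that

$$
\|(\Pi-I)x\|\le b\,\|(\Pi-I)W\|\qquad\text{for all }\Pi\in\mathcal P .
$$

Suppose $y$ is obtained by applying one function coordinatewise to $x_1,\dots,x_r$, and that this function is $b_i$-Lipschitz in its $i$-th argument on a box containing the values. Then $[y]\le\sum_ib_i[x_i]$.

We first bound this seminorm for the uploaded quantities. Let $D_k=W_k-W$. The first claim of Lemma 1 and Assumption 2 give

$$
[W_k]\le e^\tau\le1.01,\qquad[D_k]\le e^\tau-1\le2\tau,\qquad\|D_k\|_\infty\le\eta EB .
$$

Let $a_k$ be the coordinatewise root mean square of the per-example gradients at $W_k$. Equivariance, smoothness and the reverse triangle inequality give $[a_k]\le1.01L_f$. We have $f_k=1+(\kappa-1)(a_k/B)^{2\rho}$. For $\rho\ge1/2$, this function of $a_k$ is $2\kappa/B$-Lipschitz on $[0,B]$. Thus $\eta EB\,[f_k]\le3\kappa\tau$.

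The unaligned merge is $W+\bar D$, where $\bar D=\sum_kf_kD_k/\sum_kf_k$. The partial derivatives of $\bar D$ in $D_k$ and $f_k$ are at most $\kappa/K$ and $2\eta EB/K$ in absolute value. Hence $[\bar D]\le8\kappa\tau$. The residuals $r_k=D_k-\bar D$ therefore satisfy

$$
\sum_kf_kr_k=0,\qquad[r_k]\le10\kappa\tau,\qquad\|r_k\|_\infty[f_k]\le6\kappa\tau,\qquad[f_kr_k]\le16\kappa^2\tau. \tag{10}
$$

Now fix an alignment $\Pi_{1:K}$. A common relabeling leaves $\mathcal J$ unchanged. We may thus assume $\Pi_k=I$ for a client whose $\Pi_kW$ is closest to the mean of these $K$ vectors. With $\epsilon_k=\|(\Pi_k-I)W\|$, the variance decomposition gives

$$
\sum_k\epsilon_k^2\le2\sum_k\|(\Pi_k-I)W-Y\|^2\qquad\text{for every }Y. \tag{11}
$$

Put $\delta_k=(\Pi_k-I)W_k$ and $\psi_k=(\Pi_k-I)f_k$. At the candidate $X=W+\bar D+Y$, we have $\Pi_kW_k-X=r_k+\delta_k-Y$. Since $\sum_kf_kr_k=0$, the objective at $X$ minus $\mathcal J(I,\dots,I)$ equals $\lambda$ times

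$$
\sum_k\Bigl\{\langle\psi_k,r_k^2\rangle+2\langle f_kr_k,\delta_k\rangle+2\langle\psi_kr_k,\delta_k-Y\rangle+\langle\Pi_kf_k,(\delta_k-Y)^2\rangle\Bigr\}. \tag{12}
$$

The nonzero singular values of $\Pi_k-I$ are at least $2\sin(\pi/M)\ge4/M$. Hence

$$
|\langle x,(\Pi_k-I)y\rangle|\le\tfrac M4\,[x][y]\,\epsilon_k^2 .
$$

By (10) and $[r_k^2]\le2\|r_k\|_\infty[r_k]$, the first two terms in (12) have total absolute value at most

$$
\bigl(30M\kappa^2\tau^2+8.08M\kappa^2\tau\bigr)\epsilon_k^2\le0.083\,\epsilon_k^2 .
$$

By Young's inequality, the last two terms sum to at least

$$
\tfrac12\|\delta_k-Y\|^2-2\|\psi_kr_k\|^2\ge\tfrac14\|(\Pi_k-I)W-Y\|^2-(2\tau^2+72\kappa^2\tau^2)\epsilon_k^2 .
$$

Here $2\tau^2+72\kappa^2\tau^2\le0.002$. By (11), the sum (12) is at least $(1/8-0.085)\sum_k\epsilon_k^2\ge0$. Since $Y$ was arbitrary, the identity alignment is optimal.

**Part (b).** By continuity, we can choose $\kappa'\in(1,\kappa)$ whose critical width is still below $m$. Take the instance of Theorem 2 for $\kappa'$, and multiply its initialization and its radius $R$ by $\varepsilon$. Define $B'<B$ by $(B')^{2\rho}=(\kappa'-1)\lambda$. Replace each loss $Q_H$ by a mini-batch of two examples,

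$$
Q_H\pm B'\sum_j(\operatorname{Re}w_{j,1}+\operatorname{Im}w_{j,1}).
$$

The added terms cancel in training, so the trajectories are only rescaled. All partial derivatives are at most $B'+O(\varepsilon)\le B$ in absolute value for small $\varepsilon$. As $\varepsilon\to0$, the matrices (5) converge to the shared metric of Theorem 2.

After division by $\varepsilon^2$, the first-iteration assignment costs and all values of $\mathcal J$ converge to those of that instance. There are finitely many matchings. For small $\varepsilon$, the first iteration therefore selects one that is optimal in the limit. Its objective is strictly below that of every matching with a fixed point, and later iterations preserve this inequality.

**Part (c).** Take one input and $W=(0,\varepsilon)$. Client 1 has the single loss $-B(w_1+w_2)$. Client 2 has the single loss $L_f(\varphi(w_1)+\varphi(w_2))$, with $R=\varepsilon\le B/L_f$. Put $D=\eta EB$ and $a=(1-h)^E$. The uploads and their Fisher entries are

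$$
\begin{aligned}
W_1&=(D,\ D+\varepsilon), & F_1&=(\kappa\lambda,\ \kappa\lambda),\\
W_2&=(0,\ a\varepsilon), & F_2&=\bigl(\lambda,\ \lambda+(L_fa\varepsilon)^{2\rho}\bigr).
\end{aligned}
$$

Attach weights $b_1,b_2$ to the neurons of client 2. The cost of the identity minus the cost of the swap is

$$
b_1\bigl[D^2-(D+\varepsilon)^2\bigr]+b_2\bigl[(D+\varepsilon-a\varepsilon)^2-(D-a\varepsilon)^2\bigr]=2D\varepsilon(b_2-b_1)+O(\varepsilon^2).
$$

The first assignment step uses $b_j=F_{2,j}$. The objective $\mathcal J$ uses $b_j=\kappa\lambda F_{2,j}/(\kappa\lambda+F_{2,j})$. In both cases, $b_2-b_1$ is positive and of exact order $\varepsilon^{2\rho}$. Since $2\rho<1$, the swap is strictly better for small $\varepsilon$. FedFiOT therefore selects and keeps it. $\square$

### A.6 Proof of Corollary 1

The server returns the unaligned merge. Thus $W^{(t+1)}=W^{(t)}-\eta(\nabla\mathcal L+v)$, where all gradients are taken at $W^{(t)}$ and

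$$
v_c=\frac1K\sum_k(K\omega_{k,c}-1)(\partial_c\mathcal L_k-\partial_c\mathcal L).
$$

Cauchy–Schwarz gives $\|v\|\le\beta\zeta$. Since $\eta L_f\le1$, smoothness gives

$$
\mathcal L(W^{(t+1)})\le\mathcal L(W^{(t)})-\tfrac\eta2\|\nabla\mathcal L(W^{(t)})\|^2+\tfrac\eta2\beta^2\zeta^2 .
$$

Summing over $t$ proves the claim. $\square$

### A.7 Proof of Theorem 4

We construct a polygon that one round maps to itself, up to relabeling. Since $m\ge32$, we have $\theta=2\pi/m\le0.2$ and $\cos\theta\ge0.98$. Define

$$
x=\sqrt{200/\kappa}\le1,\qquad y=\frac{1+x^2\sin^2\theta}{\cos\theta},\qquad z=\frac1{\cos\theta-\mathrm i\beta\sin\theta}.
$$

In $\mathbb C^4$, let

$$
u=(x,1,1,1),\qquad g=(x\cos\theta,\ y,\ z,\ \bar z)-u,\qquad b=\mathrm i\sin\theta\,(x,-x^2,0,0).
$$

We have $0\le y-1\le1.54\theta^2$ and $1\le|z|\le1/0.98$. Also $|z-1|=|z|\,|1-\cos\theta+\mathrm i\beta\sin\theta|$. These estimates give

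$$
0.49\,\theta^2(\theta^2+\beta^2)\le\|g\|^2\le4\theta^2(\theta^2+\beta^2),\qquad\|b\|\le\frac{20\theta}{\sqrt\kappa}. \tag{13}
$$

**The losses.** The product $(g,u)$ is real, and $(b,u)=0$. By (P1), choose Hermitian $H,H'$ with $\eta Hu=-g$ and $\eta H'u=-b$. With $R=\|u\|$, set

$$
\mathcal L_1=Q_H+Q_{H'},\qquad\mathcal L_2=Q_H-Q_{H'} .
$$

Since $\|u\|\ge\sqrt3$, the bounds (13) and the condition on $m$ give

$$
\eta(\|H\|+\|H'\|)\le\frac{2\theta^2+2\beta\theta+20\theta/\sqrt\kappa}{\sqrt3}\le0.18\tau+0.73\tau .
$$

Both losses are therefore $0.91L_f$-smooth. By (P2), they are bounded with bounded gradients, and the heterogeneity bound holds with

$$
\zeta^2:=\frac{3200\,m\theta^2}{\kappa\eta^2}\ \ge\ \frac{8m\|b\|^2}{\eta^2}. \tag{14}
$$

Let $W^{(0)}$ be generated by $u$. The uploads are generated by $u_1=u+g+b$ and $u_2=u+g-b$.

**The Fisher matrices.** Let $f=(1+\beta)/(1-\beta)\le3$. On every neuron, we prescribe

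$$
F_1=2\lambda\operatorname{diag}(\kappa/2,\,1,\,f,\,1),\qquad F_2=2\lambda\operatorname{diag}(\kappa/2,\,1,\,1,\,f).
$$

The aggregation weights are then $1/2$ or $(1\pm\beta)/2$, as required.

To realize these matrices through (5), give client $k$ the two examples $\mathcal L_k\pm\sum_j\xi_k(w_j)$. Their mean is $\mathcal L_k$. At each uploaded neuron $w_j$ and real coordinate $c$, it suffices to have

$$
\partial_c\xi_k(w_j)=\sqrt{([F_k]_{cc}-\lambda)^{1/\rho}-(\partial_{j,c}\mathcal L_k(W_k))^2}.
$$

The uploaded neurons are distinct and do not depend on $\lambda$. As $\lambda\to\infty$, the right-hand side differs by $o(1)$ from a value that is independent of $j$. We can therefore take $\xi_k$ to be a linear function plus smooth bumps with fixed disjoint supports and $o(1)$ Hessians. For large $\lambda$, both examples are $L_f$-smooth.

**Aggregation.** Put $\hat u_1=e^{-\mathrm i\theta}u_1$ and $\hat u_2=e^{\mathrm i\theta}u_2$. These generate cyclic relabelings of the uploads. Their Fisher-weighted average is $u$, as we check coordinate by coordinate.

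- Both first coordinates equal $x$.
- The second coordinates are conjugate, with real part $y\cos\theta-x^2\sin^2\theta=1$.
- The third coordinates average to $\bigl(\tfrac{1+\beta}2e^{-\mathrm i\theta}+\tfrac{1-\beta}2e^{\mathrm i\theta}\bigr)z=1$. The fourth coordinate is the conjugate computation.

The second coordinate of $\hat u_k$ differs from $1$ by $(y+x^2\cos\theta)\sin\theta$ in modulus. The last two differ from $1$ by at most $|z|(1+\beta)\sin\theta$. All three differences are at most $2.1\theta$.

**Alignment.** Up to relabeling, the reference layer is generated by some $v\in\{u,\hat u_1,\hat u_2\}$. Measure costs in units of $2\lambda$. Matching $e^{\mathrm ij\theta}v$ with $e^{\mathrm ij\theta}\hat u_k$ costs at most

$$
(2+f)(4.2\theta)^2\le88.2\,\theta^2 .
$$

For any other pair, the first coordinate alone costs at least

$$
\tfrac\kappa2\,x^2\,|1-e^{\mathrm i\theta}|^2=400\sin^2(\theta/2)\ge99\,\theta^2 .
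$$

The stated relabelings are thus the unique optimal assignments. The first inner iteration returns the polygon generated by $u$, and later iterations repeat it.

**The final comparison.** In the same units, the aligned objective is at most $2m\cdot5(2.1\theta)^2=44.1m\theta^2$. Under the identity alignment, the first coordinate alone contributes $200m\sin^2\theta$, which is larger. The server keeps the alignment.

By invariance and induction, every $W^{(t)}$ is a relabeling of $W^{(0)}$. Since $\mathcal L=Q_H$, equations (13) and (14) give

$$
\|\nabla\mathcal L(W^{(t)})\|^2=\frac{m\|g\|^2}{\eta^2}\ge\frac{0.49}{3200}\,\kappa(\theta^2+\beta^2)\zeta^2\ge10^{-4}\kappa\Bigl(\beta^2+\frac{4\pi^2}{m^2}\Bigr)\zeta^2.\qquad\square
$$
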